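# The price of an unconstrained reformulation for nonsmooth problems with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A Lipschitz function that can be evaluated only on a closed convex set $X\subseteq\mathbb R^n$ with nonempty interior may be minimized by extending it to $\mathbb R^n$ and calling an unconstrained solver. We study how much the Lipschitz constant must grow, in the worst case over $X$, if the extension is not to create false stationary points. Given a Lipschitz constant $L$ of the objective, we construct an extension that uses one feasible evaluation per value, has the same local and global minimizers, has no false Clarke-stationary points, and is $2nL$-Lipschitz whatever the shape of $X$. If approximate (Goldstein) stationarity need only be preserved up to an error $3\eta L$, the factor drops to $O(\sqrt{n\log(n/\eta)})$. We complement these bounds with lower bounds for all deterministic extensions. On an explicit polyhedral cone, $k$ adaptive evaluations per value and an error below $n^{-4}L$ force a factor $\Omega(\sqrt{n/\log (2k)})$. On another polyhedral cone, one evaluation per value and the absence of false Clarke-stationary points force a factor $\Omega(n)$. Only objective evaluations are counted as a cost.

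**Keywords** Nonsmooth constrained optimization · Derivative-free optimization · Exact penalties · Lower bounds

## 1 Introduction

We study the problem

$$\min f(x)\quad\text{s.t. } x\in X, \tag{1}$$

where $X\subseteq\mathbb R^n$ is closed and convex with nonempty interior and $f:X\to\mathbb R$ is $L$-Lipschitz in the Euclidean norm. The set $X$ is known. The function $f$ is a black box, possibly nonsmooth and nonconvex, which cannot be evaluated outside $X$.

A convenient way to treat (1) is to extend $f$ to $\mathbb R^n$ and use an unconstrained method. The extreme barrier [1] does this with the value $+\infty$, and loses continuity. Classical exact penalties [7] are Lipschitz, but need $f$ at infeasible points. Galvan, Sciandrone and Lucidi [9] avoid both drawbacks by minimizing

$$\tilde f(y)=f(\pi(y))+d_X(y), \tag{2}$$

where $\pi$ is the projection onto $X$ and $d_X$ is the distance from $X$. They show that (1) and (2) have the same local and global minimizers. Norkin [14], who traces the formula to earlier work of his own, extends this equivalence to nonconvex sets and to retractions towards an interior point. Kimiaei and Neumaier [11] build a solver on such a retraction, whose Lipschitz constant depends on the shape of $X$.

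A nonconvex solver, however, only guarantees a stationary point, or an approximately stationary one in the sense of Goldstein [10, 16]. A reformulation should therefore not create stationary points of its own. In [9, Proposition 4] this is proved for (2) under the assumption that $(\pi(y+td)-\pi(y))/t\to d$ as $y\to x$ and $t\downarrow0$, for every $x\in X$ and every hypertangent direction $d$ at $x$. The assumption already fails for a half-space: take $x$ on the boundary, $d$ the inner normal and $y=x-2td$.

The Lipschitz constant of the reformulation also matters, because the evaluation bounds for unconstrained methods grow with its square [12]. Methods that handle convex constraints directly were analyzed in [13]. Buzaglo and Kornowski [5] have recently shown that, for objectives defined on all of $\mathbb R^n$, such methods attain the unconstrained rates up to logarithms. One may ask whether constraints can likewise be removed for free, once and for all solvers.

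We show that they can be removed at a price independent of the shape of $X$, and that a price growing with the dimension is unavoidable. By a reformulation we mean a deterministic rule that extends $f$ to $\mathbb R^n$ and computes each value from feasible evaluations. Its price is the factor by which it multiplies the Lipschitz constant.

* For every $X$, if $L$ is known, there is a reformulation with one evaluation per value and price $2n$ that has no false Clarke-stationary points. If an error $3\eta L$ is allowed in approximate stationarity, the price is $O(\sqrt{n\log(n/\eta)})$ (Proposition 1, Theorem 1 and Corollary 1).
* On an explicit cone with fewer than $n$ facets, every reformulation with $k$ adaptive evaluations per value and error below $n^{-4}L$ has price $\Omega(\sqrt{n/\log(2k)})$ (Theorem 2).
* On a suitable polyhedral cone, every reformulation with one evaluation per value and no false Clarke-stationary points has price $\Omega(n)$ (Theorem 3).

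Thus, at an accuracy such as $n^{-5}L$, the worst-case price is $\sqrt n$ up to logarithms, whether one uses a single evaluation or polynomially many. A constant price requires exponentially many. For exact stationarity with one evaluation, the worst-case price is $\Theta(n)$. To our knowledge, no lower bounds of this kind were available. As in [9], we count only evaluations of $f$, and computations involving only $X$ are free.

Several tools come from convex body chasing. Our evaluation point is an instance of Sellke's functional Steiner point [15]. Charging the motion of a Steiner point to a spherical average, and sharpening the charge by concentration of measure, are ideas of Bubeck, Klartag, Lee, Li and Sellke [4]. Theorem 2 adapts the hypercube adversary of Friedman and Linial [8]. Theorem 3 requires in addition a combinatorial construction (Lemma 6), which simulates any finite layered order with ten real coordinates.

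Section 2 fixes the definitions. Section 3 introduces the reformulation and Sect. 4 relates it to (1). The lower bounds are proved in Sect. 5, and Sect. 6 lists what remains open.

## 2 Preliminary background

We write $B(x,\delta)$ for an open ball, $\mathbb B$ for the closed unit ball and $N_X(x)$ for the normal cone. The vector $\mathbf 1$ has all entries equal to one, and $\mathbf 1_i$ is the $i$th coordinate vector.

**Definition 1** (Clarke stationarity) A vector $d$ is *hypertangent* to $X$ at $x\in X$ if, for some $\rho>0$, we have $z+tw\in X$ for all $z\in X\cap B(x,\rho)$, $w\in B(d,\rho)$ and $t\in(0,\rho)$. The point $x$ is *Clarke stationary* for (1) if, for every such $d$,

$$f^\circ(x;d)=\limsup_{z\to x,\ z\in X,\ t\downarrow0}\frac{f(z+td)-f(z)}{t}\ge0 .$$

**Definition 2** (Approximate stationarity) For $x\in X$ and $\delta>0$, let $\partial_\delta f(x)$ be the closed convex hull of the gradients of $f$ at its differentiability points in $\operatorname{int}X\cap B(x,\delta)$. Let $N_\delta(x)$ be the closed convex cone generated by the cones $N_X(z)$, $z\in X\cap B(x,\delta)$. The point $x$ is *$(\delta,\epsilon)$-stationary* if $\|v+w\|\le\epsilon$ for some $v\in\partial_\delta f(x)$ and $w\in N_\delta(x)$.

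Both definitions apply to a Lipschitz function $F$ on $\mathbb R^n$, with $N_\delta=\{0\}$. In that case $\partial F(y)=\bigcap_{\delta>0}\partial_\delta F(y)$ is the Clarke subdifferential [6, Theorem 2.5.1], and $y$ is Clarke stationary exactly when $0\in\partial F(y)$.

We use two known facts. First, for $a,b\in X\cap B(x,\delta)$,

$$f(b)-f(a)=\langle v,b-a\rangle\quad\text{for some }v\in\partial_\delta f(x)\subseteq L\mathbb B. \tag{3}$$

For interior points this follows from Lebourg's mean value theorem [6, Theorem 2.3.7], and the general case follows by compactness of $\partial_\delta f(x)$. Second, if $\theta$ is uniform on the unit sphere of $\mathbb R^n$ and $e$ is a unit vector, then [2, Lemma 2.2]

$$\Pr\{\langle e,\theta\rangle\ge s\}\le \exp(-ns^2/2),\qquad 0\le s<1. \tag{4}$$

The next definition describes the class covered by our lower bounds, with $L$ normalized to one.

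**Definition 3** (Reformulation) Let $k\ge1$. A *$(k,\Lambda)$-reformulation* on $X$ is a deterministic procedure which, given $y\in\mathbb R^n$, evaluates $f$ at no more than $k$ adaptively chosen points of $X$ and returns a number $F_f(y)$. For every 1-Lipschitz $f:X\to\mathbb R$, the function $F_f$ must be $\Lambda$-Lipschitz and agree with $f$ on $X$.

The procedure may depend arbitrarily on $X$, and no regularity is required of its rules for choosing points and combining values. Necessarily $\Lambda\ge1$. Formula (2) is a $(1,2)$-reformulation.

## 3 A shape-independent formulation

We replace the projection by an average of tilted projections. For $\theta\in\mathbb B$ and $y\in\mathbb R^n$, let

$$q_\theta(y)=\min_{x\in X}\ \{2\|x-y\|+\langle\theta,x-y\rangle\}. \tag{5}$$

The sublevel sets of the expression in braces are ellipsoids, so there is a unique minimizer $\pi_\theta(y)$. Note that $\pi_0=\pi$. From now on $\mathbb E$ denotes the average over $\theta$ in the unit *sphere*. Define

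$$r(y)=\frac1{\operatorname{vol}\mathbb B}\int_{\mathbb B}\pi_\theta(y)\,d\theta,\qquad p(y)=\mathbb E\,q_\theta(y). \tag{6}$$

Fix a tolerance $\eta\in[0,1/20]$. Put $\kappa=\min\{n,\sqrt{2n\ln(n/\eta)}\}$, with $\kappa=n$ when $\eta=0$, so that $\kappa\ge1$. The reformulated problem is

$$\min_{y\in\mathbb R^n}\ F(y)=f(r(y))+\kappa L\,p(y). \tag{7}$$

The maps $r$ and $p$ depend only on $X$, and each value of $F$ costs one evaluation of $f$. The following lemma collects the properties we need.

**Lemma 1** *Let $\theta\in\mathbb B$ and $y\in\mathbb R^n$.*

*(a) $d_X(y)\le\|\pi_\theta(y)-y\|\le q_\theta(y)\le3d_X(y)$.*

*(b) The function $q_\theta+\langle\theta,\cdot\rangle$ is 2-Lipschitz. The vector*

$$w_\theta(y)=2\frac{y-\pi_\theta(y)}{\|y-\pi_\theta(y)\|}-\theta\quad(y\notin X),\qquad w_\theta(y)=0\quad(y\in X),$$

*belongs to $N_X(\pi_\theta(y))$ and satisfies $q_\theta(z)\ge q_\theta(y)+\langle w_\theta(y),z-y\rangle$ for all $z\in\mathbb R^n$.*

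*(c) $r(y)\in X$ and $r(y)=y+n\,\mathbb E[q_\theta(y)\,\theta]$.*

*Proof* The expression minimized in (5) lies between $\|x-y\|$ and $3\|x-y\|$, which gives (a).

The function in (b) is a minimum of 2-Lipschitz functions of $y$. The remaining claims are clear for $y\in X$. For $y\notin X$, the optimality condition of (5) says that $w=w_\theta(y)$ is normal to $X$ at $\pi_\theta(y)$. Since $\|w+\theta\|=2$, every $x\in X$ satisfies

$$2\|x-z\|+\langle\theta,x-z\rangle\ge\langle w,z-x\rangle\ge\langle w,z-\pi_\theta(y)\rangle=q_\theta(y)+\langle w,z-y\rangle .$$

Minimizing over $x$ proves (b).

The point $r(y)$ is an average of feasible points, hence feasible. The concave function $\theta\mapsto q_\theta(y)$ has the bounded supergradient $\pi_\theta(y)-y$ on $\mathbb B$. It is therefore Lipschitz, with this gradient almost everywhere. The divergence theorem gives the formula in (c). □

*Remark 1* The construction needs only the ordinary projection. By the optimality condition, $\pi_\theta(y)=\pi(y-s\theta/2)$, where $s$ is the fixed point of the scalar $\tfrac12$-contraction $s\mapsto\|\pi(y-s\theta/2)-y\|$. Averaging $M$ independent samples of $\pi_\theta(y)$ gives a feasible point at root-mean-square distance at most $3d_X(y)/\sqrt M$ from $r(y)$. The results below concern the exact integrals (6).

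## 4 Equivalence of the formulations

The analysis rests on one identity. It writes an increment of $F$ as a linearized increment of $f$ plus a combination of increments of the functions $q_\theta$. The coefficients are nonnegative when $\eta=0$, and nearly so otherwise.

**Lemma 2** *Let $z,h\in\mathbb R^n$, and let $v\in L\mathbb B$ satisfy $f(r(z+h))-f(r(z))=\langle v,r(z+h)-r(z)\rangle$. Put $c_\theta=\kappa L+n\langle v,\theta\rangle$ and $\Delta_\theta=q_\theta(z+h)-q_\theta(z)$. Then*

$$F(z+h)-F(z)=\langle v,h\rangle+\mathbb E[c_\theta\Delta_\theta]=\mathbb E\big[c_\theta(\Delta_\theta+\langle\theta,h\rangle)\big]. \tag{8}$$

*The positive and negative parts of $c_\theta$ satisfy*

$$\mathbb E\,c_\theta^-\le\eta L,\qquad \kappa L\le\mathbb E\,c_\theta^+\le(\kappa+\eta)L. \tag{9}$$

*Proof* The first equality follows from Lemma 1(c), and the second from $\mathbb E[c_\theta\theta]=v$. If $\kappa=n$, then $c_\theta\ge0$. Otherwise $c_\theta^-\le nL$, and (4) gives $\Pr\{c_\theta<0\}\le\exp(-\kappa^2/(2n))=\eta/n$. This proves the first bound in (9). The second follows from $\mathbb E\,c_\theta=\kappa L$. □

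A vector $v$ as in Lemma 2 always exists, by (3). We next show that $F$ is steep outside the feasible set.

**Lemma 3** *If $d_X(y)\ge2\delta>0$, then every element of $\partial_\delta F(y)$ has norm at least $\kappa L/9$.*

*Proof* Put $D=d_X(y)$ and $\nu=(y-\pi(y))/D$, and let $z\in B(y,\delta)$. Since $\nu\in N_X(\pi(y))$, we have $\langle z-\pi_\theta(z),\nu\rangle\ge D-\delta\ge D/2$. Also $\|z-\pi_\theta(z)\|\le3(D+\delta)\le9D/2$. For $h=t\nu$ with $t>0$, Lemma 1(b) then gives

$$2t/9\le\Delta_\theta+\langle\theta,h\rangle\le2t.$$

By (8) and (9),

$$F(z+t\nu)-F(z)\ge\left(\tfrac29\kappa-2\eta\right)Lt\ge\tfrac19\kappa Lt .$$

Hence $\langle g,\nu\rangle\ge\kappa L/9$ for every $g\in\partial_\delta F(y)$. □

**Proposition 1** *The function $F$ agrees with $f$ on $X$ and is $2(\kappa+2\eta)L$-Lipschitz. Problems (1) and (7) have the same infimum, the same local minimizers and the same global minimizers.*

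*Proof* On $X$ we have $r(y)=y$ and $p(y)=0$. The last expression in (8) is bounded in absolute value by $2\|h\|\,\mathbb E|c_\theta|$, which gives the Lipschitz constant.

For all $y\in\mathbb R^n$ and $x\in X$ we have $F(y)\ge f(r(y))$ and $\|r(y)-x\|\le4\|y-x\|$. Thus the infima coincide, and every local or global minimizer of (1) is one of (7). Conversely, a local minimizer of $F$ is feasible by Lemma 3, and $F=f$ on $X$. □

We can now transfer approximate stationarity, with constants that do not involve $X$.

**Theorem 1** *Let $y$ be $(\delta,\epsilon)$-stationary for $F$, with $0\le\epsilon\le L/10$, and put $x=\pi(y)$. Then $d_X(y)<2\delta$, and $x$ is $(12\delta,\epsilon+3\eta L)$-stationary for (1). More precisely, there are $v\in\partial_{12\delta}f(x)$ and $w\in N_{12\delta}(x)$ such that*

$$\|v+w\|\le\epsilon+3\eta L,\qquad \langle w,x'-x\rangle\le10\kappa L\delta\quad\forall x'\in X. \tag{10}$$

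*Proof* Lemma 3 gives $d_X(y)<2\delta$. Every $z\in B(y,\delta)$ therefore satisfies $d_X(z)\le\|z-x\|<3\delta$. By Lemma 1(a), the points $\pi_\theta(z)$ and $r(z)$ lie in $X\cap B(x,12\delta)$.

Let $G=\partial_{12\delta}f(x)$. Let $W$ be the closed convex hull of $0$ and the vectors $w_\theta(z)$ with $z\in B(y,\delta)$ and $\|\theta\|=1$. Then $W\subseteq N_{12\delta}(x)\cap3\mathbb B$. For $x'\in X$, Lemma 1(b) gives $\langle w_\theta(z),x'-z\rangle\le-q_\theta(z)\le0$. Consequently $\langle w,x'-x\rangle\le9\delta$ for all $w\in W$.

Write $\sigma_G$ and $\sigma_W$ for the support functions, and note that $\sigma_W\ge0$. Let $z,z+h\in B(y,\delta)$. By (3), the vector $v$ in Lemma 2 can be taken in $G$. Moreover,

$$\Delta_\theta\le\langle w_\theta(z+h),h\rangle\le\sigma_W(h),\qquad|\Delta_\theta|\le3\|h\|.$$

From (8) and (9) we obtain

$$F(z+h)-F(z)\le\sigma_G(h)+(\kappa+\eta)L\,\sigma_W(h)+3\eta L\|h\|.$$

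The right-hand side is the support function of the compact convex set $G+(\kappa+\eta)LW+3\eta L\mathbb B$. This set thus contains every gradient of $F$ in $B(y,\delta)$, and hence it contains $\partial_\delta F(y)$. Decomposing an element of norm at most $\epsilon$ gives (10). □

**Corollary 1** *For $\eta=0$, the function $F$ is $2nL$-Lipschitz, and each of its Clarke-stationary points is feasible and Clarke stationary for (1).*

*Proof* Let $0\in\partial F(y)$. Theorem 1 applies with $\epsilon=0$ and every $\delta>0$. Hence $y\in X$, and for each $\delta$ there is $v\in\partial_{12\delta}f(y)$ with $-v\in N_{12\delta}(y)$. Let $d$ be hypertangent at $y$. For small $\delta$, it is a feasible direction at every point of $X\cap B(y,12\delta)$, so $\langle v,d\rangle\ge0$. The supremum of $\langle\nabla f(z),d\rangle$ over the differentiability points in $\operatorname{int}X\cap B(y,12\delta)$ is therefore nonnegative. Letting $\delta\downarrow0$ gives $f^\circ(y;d)\ge0$. □

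*Remark 2* The second inequality in (10) keeps the conclusion informative when $X$ is thinner than $\delta$. It also yields a normal vector at a single point, as required by the criterion of [5]. Put $\beta=10\kappa L\delta$, choose $\epsilon'>0$, and let $x^+=\pi(x+tw)$ with $t=\beta/\epsilon'^2$. Then $\|x^+-x\|^2\le t\langle w,x^+-x\rangle\le t\beta$. Hence $\|x^+-x\|\le\beta/\epsilon'$, and $w$ is within $\epsilon'$ of $w-(x^+-x)/t\in N_X(x^+)$.

## 5 Lower bounds

In this section $X$ is a polyhedral cone with nonempty interior and all objectives are 1-Lipschitz. We say that $f$ has *slope* $\epsilon>0$ if there is a unit vector $e\in X$ such that

$$f(x+te)=f(x)-\epsilon t\qquad\forall x\in X,\ t\ge0 .$$

In this case $\langle v+w,e\rangle\le-\epsilon$ for all $v\in\partial_\delta f(x)$ and $w\in N_\delta(x)$. Thus (1) has no $(\delta,\epsilon')$-stationary point with $\epsilon'<\epsilon$, whatever the radius $\delta$. It has no Clarke-stationary point either. Indeed, if $z\in\operatorname{int}X$ and $\|z\|<\epsilon$, then $e+z$ is hypertangent at every $x\in X$, and $f^\circ(x;e+z)\le-\epsilon+\|z\|<0$.

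We shall construct objectives with positive slope whose reformulations nevertheless have stationary points. The mechanism is the following.

**Lemma 4** *Let $F$ be $\Lambda$-Lipschitz on $\mathbb R^n$, let $e$ be a unit vector, let $P$ be the orthogonal projection onto $e^\perp$, and let $\epsilon,\mu>0$. Suppose that $B(\bar y,\delta)$ contains*

*(i) a point $z^*$ near which $F(z)=F(z^*)-\epsilon\langle e,z-z^*\rangle-\mu\|P(z-z^*)\|$, and*

*(ii) points $y$ and $y+te$, with $t>0$, such that $F(y+te)-F(y)\ge t\epsilon\Lambda/\mu$.*

*Then $0\in\partial_\delta F(\bar y)$.*

*Proof* By (i), the convex set $\partial_\delta F(\bar y)$ contains the disk $-\epsilon e+\mu P\mathbb B$. By (ii) and (3), it contains a vector $g$ with $\|g\|\le\Lambda$ and $\alpha=\langle g,e\rangle\ge\epsilon\Lambda/\mu$. The negative multiple $-(\epsilon/\alpha)g=-\epsilon e-(\epsilon/\alpha)Pg$ lies in the disk. □

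### 5.1 Finite accuracy with any number of evaluations

Let $n\ge3$, $m=\lfloor n/3\rfloor$ and $\gamma=n^{-2}$, and consider

$$X=\{(u,t,w)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^{n-2m}:\ |u_j|\le\gamma t_j,\ j=1,\dots,m\}. \tag{11}$$

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Consider any $(k,\Lambda)$-reformulation on the cone (11) with*

$$\Lambda\le c\sqrt{n/\ln(2k)} .$$

*For every $\delta>0$ there are a 1-Lipschitz objective $f$ with slope $n^{-4}$ and a point $y\in X$ such that $0\in\partial_\delta F_f(y)$.*

*Proof* Put

$$\epsilon=n^{-4},\qquad b=\lceil16\ln(2k)\rceil,\qquad T=\lfloor m/b\rfloor,\qquad\rho=1+3/T.$$

Since $\Lambda\ge1$, a small enough $c$ ensures that $T\ge100$, $n\ge10^5$ and $\Lambda<\sqrt T/3000$. Dilating arguments and values by a common factor preserves the cone, the slopes and the class of $(k,\Lambda)$-reformulations. We may therefore assume $\delta=n^4$.

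Let $y_0=(0,\gamma^{-1}\mathbf 1,0)\in\operatorname{int}X$. Suppose that $0\notin\partial_\delta F_f(y_0)$ for every 1-Lipschitz $f$ with slope $\epsilon$. Fix disjoint blocks $J_1,\dots,J_T\subseteq\{1,\dots,m\}$ of size $b$. For $0\le i\le T$ let

$$\mu_i=\rho^i/100\le1/4,\qquad\beta_i=2\gamma i\rho^i\le1/200 .$$

We construct points $y_i$ and objectives $f_i$ with the following properties.

(a) On $J_1\cup\dots\cup J_i$, the point $y_i$ has $t_j=0$ and $u_j=\pm1$. Its other coordinates $u_j,t_j$ are those of $y_0$, and $\|y_i-y_0\|\le2in^{5/2}<\delta$.

(b) $f_i$ is $(\mu_i+\epsilon)$-Lipschitz.

(c) $F_{f_i}(y_i)\ge-i\Lambda/n$.

(d) $f_i(z)\le-i\sqrt b/1000+\beta_i\|z-y_i\|$ for all $z\in X$.

In words, the objective near $y_i$ keeps falling while the reformulated value cannot follow it. We start from $f_0=0$. Given $y_i$ and $f_i$ with $i<T$, write $J=J_{i+1}$. Let $Z$ consist of $y_0$ and the points evaluated in computing $F_{f_i}(y_i)$, so that $|Z|\le k+1$.

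*The next point.* There is a sign vector $\xi\in\{\pm1\}^J$ such that

$$\|u_J+\xi\|\ge\sqrt b/2\qquad\forall(u,t,w)\in Z. \tag{12}$$

Indeed, for random signs the events $\xi_ju_j\ge0$ are independent, have probability at least $1/2$, and imply $|u_j+\xi_j|\ge1$. By Hoeffding's inequality, (12) fails with probability at most $(k+1)\exp(-b/8)<1$.

Let $H$ be the set of differences of distinct points of $Z\cup\{y_i\}$. There is a unit vector $\omega\in\mathbb R^{n-2m}$ with $|\langle(0,0,\omega),h\rangle|\le\|h\|/\sqrt T$ for all $h\in H$. By (4), a random $\omega$ fails with probability at most $(k+2)^2\exp(-b/2)<1$.

Let $d^0$ have $u_J=-\xi$, $t_J=\gamma^{-1}\mathbf 1$ and all other coordinates zero. Define

$$d=d^0+\sqrt T\,\|d^0\|\,(0,0,\omega),\qquad e=d/\|d\|,\qquad y_{i+1}=y_i-d .$$

Then $d\in X$ and $\|d\|\le2n^{5/2}$, so (a) holds for $i+1$. Let $P$ be the projection onto $e^\perp$. For $h\in H$ we have $|\langle e,h\rangle|\le2\|h\|/\sqrt T$, and thus

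$$\rho\|Ph\|\ge\rho\sqrt{1-4/T}\,\|h\|\ge\left(1+\tfrac1{2T}\right)\|h\|. \tag{13}$$

*The next objective.* Set

$$f_{i+1}(z)=\max_{s\in Z}\ \{f_i(s)-\epsilon\langle e,z-s\rangle-\mu_{i+1}\|P(z-s)\|\}.$$

This function has slope $\epsilon$ and satisfies (b). By (13), $\mu_{i+1}\|Ph\|>(\mu_i+2\epsilon)\|h\|$ for $h\in H$. Hence, at a point $z\in Z$, the maximum is attained only by $s=z$.

This has two consequences. First, $f_{i+1}=f_i$ on $Z$, so the procedure receives the same answers at $y_i$ and $F_{f_{i+1}}(y_i)=F_{f_i}(y_i)$. Second, $F_{f_{i+1}}$ satisfies condition (i) of Lemma 4 at the interior point $y_0$, with $\mu=\mu_{i+1}$. By our supposition, condition (ii) must fail for the pair $y_{i+1},y_i$. Therefore

$$F_{f_{i+1}}(y_{i+1})\ge F_{f_i}(y_i)-100\,\epsilon\Lambda\|d\|\ge F_{f_i}(y_i)-\Lambda/n,$$

which gives (c).

*Verification of (d).* Fix $z\in X$, and let $s\in Z$ attain the maximum defining $f_{i+1}(z)$. Put

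$$R=\|z-y_{i+1}\|,\qquad R'=\|s-y_i\|,\qquad\Delta=\|P(z-s)\|.$$

Since $Py_i=Py_{i+1}$, inequality (13) gives $R'\le\rho(\Delta+R)$.

The linear map $A(u,t,w)=(u_j+\gamma\xi_jt_j)_{j\in J}$ has norm at most 2 and vanishes on $d$. Feasibility of $z$ gives $\|Az\|\le2\gamma R$, while (12) gives $\|As\|\ge\sqrt b/2-\gamma R'$. Hence

$$2\Delta\ge\|A(z-s)\|\ge\sqrt b/2-\gamma R'-2\gamma R .$$

We apply this bound to one half of the term $\Delta/100$ below, and use $\epsilon\|d\|\le1/4000$:

$$\begin{aligned}
f_{i+1}(z)&\le-\frac{i\sqrt b}{1000}+\beta_iR'+\epsilon(R+R'+\|d\|)-\frac\Delta{100}\\
&\le-\frac{(i+1)\sqrt b}{1000}+(\beta_i+\gamma)R'+\gamma R-\frac\Delta{200}\\
&\le-\frac{(i+1)\sqrt b}{1000}+\beta_{i+1}R .
\end{aligned}$$

The last line uses $R'\le\rho(\Delta+R)$ and $\rho(\beta_i+2\gamma)\le\beta_{i+1}\le1/200$. This completes the construction.

Finally, (a) gives $d_X(y_T)\le\sqrt{Tb}$. By (c), (d) and the Lipschitz continuity of $F_{f_T}$,

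$$-\Lambda\le F_{f_T}(y_T)\le f_T(\pi(y_T))+\Lambda\sqrt{Tb}\le-\frac{T\sqrt b}{1000}+2\Lambda\sqrt{Tb}.$$

Thus $\Lambda\ge\sqrt T/3000$, a contradiction. □

### 5.2 Two auxiliary results

When $y$ moves along a direction of a cone $X$, the set $X-y$ of feasible displacements grows. A reformulation with one evaluation selects a point in each of these sets. As we shall see, Lemma 4 forces it to pay for the motion of the selected point.

A selector defined on all convex bodies of $\mathbb R^m$ can be made to travel $\Omega(m)$ along a nested sequence of unit Hausdorff extent [4, Theorems 3.4 and 4.1]. We first prove a finite version of this fact by a divergence argument.

Choose unit vectors $a_1,\dots,a_N\in\mathbb R^m$ with $\max_i\langle a_i,u\rangle\ge\|u\|/2$ for all $u$. Put

$$K_h=\{u\in\mathbb R^m:\langle a_i,u\rangle\le h_i\ \ \forall i\},\qquad Q=\{h\in\mathbb Z^N:\|h\|_\infty\le19,\ K_h\ne\emptyset\}.$$

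We regard $Q$ as a directed graph, with an arc $h\to h+\mathbf 1_i$ whenever both ends lie in $Q$.

**Lemma 5** *Let $\zeta\ge0$. Suppose that $s:Q\to\mathbb R^m$ and $\psi:Q\to[0,H]$ satisfy $s(h)\in K_{h+\mathbf 1}$ for all $h\in Q$, and*

$$\|s(h')-s(h)\|\le\psi(h')-\psi(h)+\zeta$$

*for all arcs $h\to h'$. Then $H\ge m/2-N\zeta$.*

*Proof* For $\|x\|\le16$ and $1\le\rho\le2$, let $h(x,\rho)=(\langle a_i,x\rangle+\rho)_i$. Every integer vector $h$ with $\|h-h(x,\rho)\|_\infty\le1$ satisfies $x\in K_h$ and belongs to $Q$. It also satisfies $\langle a_i,s(h)-x\rangle\le4$ for all $i$, so $\|s(h)-x\|\le8$.

Interpolate $s$ and $\psi$ multilinearly on the unit lattice cubes whose vertices lie in $Q$. Inside each cube, a partial derivative is a weighted average of increments along parallel edges, with the same weights for $s$ and $\psi$. Hence $\|\partial_is\|\le\partial_i\psi+\zeta$.

The functions $S(x,\rho)=s(h(x,\rho))$ and $\Psi(x,\rho)=\psi(h(x,\rho))$ are Lipschitz, with $\|S(x,\rho)-x\|\le8$ and $0\le\Psi\le H$. For almost every $(x,\rho)$, no coordinate of $h(x,\rho)$ is an integer, and then

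$$\operatorname{div}_xS=\sum_i\langle\partial_is,a_i\rangle\le\sum_i(\partial_i\psi+\zeta)=\partial_\rho\Psi+N\zeta .$$

By the divergence theorem in $\mathbb R^m$, the average of the left side over $\|x\|\le16$ is

$$\frac m{16}\,\mathbb E\langle S(16\theta,\rho),\theta\rangle\ge\frac m2 .$$

Averaging over $x$ and integrating over $\rho\in[1,2]$ gives $m/2\le H+N\zeta$. □

The family $K_h$ has exponentially many parameters, whereas the translates of a cone in $\mathbb R^n$ have only $n$. The next lemma closes this gap by replacing each vertex of $Q$ with many copies, which can be ordered using only ten coordinates. Its ingredients, butterfly labels and homology covers, are standard. A related phenomenon for orders with two levels appears in the incidence constructions of [3].

A directed graph is *layered* if its vertices have levels in $\{0,\dots,\ell\}$ and every arc raises the level by one. Our graph $Q$ is layered by $\sum_ih_i$, up to a shift. Vectors are compared componentwise.

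**Lemma 6** *Let $Q$ be any finite layered directed graph and let $\zeta\in(0,1)$. There are a finite set $V$ and maps $\chi:V\to Q$ and $\phi:V\to\mathbb Z^{10}$ such that:*

*(a) if $\phi(x)\le\phi(z)$, there is a directed path, possibly trivial, from $\chi(x)$ to $\chi(z)$;*

*(b) all fibers of $\chi$ have the same size $M\ge1$, and for every arc $a\to b$ there is a bijection from $\chi^{-1}(a)$ to $\chi^{-1}(b)$ in which at least $(1-\zeta)M$ matched pairs $(x,z)$ satisfy $\phi(x)\le\phi(z)$.*

*Proof* *Step 1: labels.* Give the arcs of $Q$ distinct labels in a finite cyclic group $\mathcal A$. Form a graph $\hat Q$ on $Q\times\mathcal A^\ell$ as follows. If $a\to b$ has label $\iota$ and $b$ has level $j$, then for each $\omega\in\mathcal A^\ell$ put an arc $(a,\omega)\to(b,\omega')$, where $\omega'$ is obtained by adding $\iota$ to $\omega_j$. Let $E$ be the set of these arcs.

To a vertex $v=(a,\omega)$ of level $j$ attach the words

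$$\alpha(v)=\omega_1\omega_2\cdots\omega_j,\qquad\beta(v)=\omega_\ell\omega_{\ell-1}\cdots\omega_{j+1}.$$

For an arc $g:v\to v'$ put $\alpha(g)=\alpha(v')$ and $\beta(g)=\beta(v)$. Then $\alpha(v)$ is a proper prefix of $\alpha(g)$, and $\beta(v')$ is a proper prefix of $\beta(g)$. The pair $(\alpha(g),\beta(g))$ determines $g$: it contains every letter of $\omega$, and the difference of the last letters of the two words is $\iota$.

*Step 2: flows.* Let $\partial:\mathbb Z^E\to\mathbb Z^{\hat Q}$ be the boundary map, with $\partial\mathbf 1_g=\mathbf 1_{v'}-\mathbf 1_v$ for $g:v\to v'$. Choose a root in each connected component of the underlying undirected graph. For a vertex $v$ with root $o$, fix $c_v\in\mathbb Z^E$ with $\partial c_v=\mathbf 1_v-\mathbf 1_o$.

For every arc $g:v\to v'$, the vector $c_v+\mathbf 1_g-c_{v'}$ lies in the lattice $\ker\partial$. Let $C$ be a finite box with respect to a basis of this lattice. Take it so large that each of these finitely many translations keeps at least $(1-\zeta)|C|$ points of $C$ inside $C$. Define

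$$V=\{(v,c):v\in\hat Q,\ c\in c_v+C\},\qquad\chi((a,\omega),c)=a .$$

All fibers have size $M=|\mathcal A|^\ell|C|$.

*Step 3: coordinates.* Order the alphabet $\mathcal A$. Consider the two lexicographic orders on words given by this order and by its reverse, with a prefix preceding its extensions in both. A word precedes or equals another in both orders exactly when it is a prefix of the other.

Fix one of the two orders $\preceq$ and one of the two maps $\lambda\in\{\alpha,\beta\}$. Enumerate the arcs by $\sigma:E\to\{1,\dots,|E|\}$ in nondecreasing order of $\lambda(g)$. Let $s(v)$ be the number of arcs with $\lambda(g)\preceq\lambda(v)$, so that

$$\sigma(g)\le s(v)\iff\lambda(g)\preceq\lambda(v). \tag{14}$$

For an arc $g:v\to v'$, Step 1 gives $s(v)<\sigma(g)\le s(v')$ if $\lambda=\alpha$, and $s(v')<\sigma(g)\le s(v)$ if $\lambda=\beta$.

Let $U$ be an integer larger than $2+\|c'-c\|_1$ for all $(v,c),(v',c')\in V$. Assign to $(v,c)$ the two coordinates

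$$2U^{s(v)}\pm\sum_gU^{\sigma(g)}c_g\quad\text{if }\lambda=\alpha,\qquad-2U^{s(v)}\pm\sum_gU^{\sigma(g)}c_g\quad\text{if }\lambda=\beta .$$

The four choices of $(\preceq,\lambda)$ give eight coordinates of $\phi$. Number the components of $\hat Q$, and let the last two coordinates be plus and minus the number of the component of $v$.

*Proof of (b).* For an arc $g:v\to v'$, consider the move $(v,c)\mapsto(v',c+\mathbf 1_g)$. In each of the first eight coordinates, the sum changes by $U^{\sigma(g)}$, while the first term increases by at least

$$2U^{\sigma(g)}-2U^{\sigma(g)-1}\ge U^{\sigma(g)}.$$

So no coordinate of $\phi$ decreases. By the choice of $C$, the moves along the lifts of an arc $a\to b$ map at least $(1-\zeta)M$ elements of $\chi^{-1}(a)$ injectively into $\chi^{-1}(b)$. Extend this injection to a bijection.

*Proof of (a).* Let $\phi(v,c)\le\phi(v',c')$. Then $v$ and $v'$ have the same root, so $\partial(c'-c)=\mathbf 1_{v'}-\mathbf 1_v$. Each pair of coordinates gives

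$$\Big|\sum_gU^{\sigma(g)}(c'_g-c_g)\Big|\le2U^{\bar s},$$

where $\bar s=s(v')$ if $\lambda=\alpha$ and $\bar s=s(v)$ if $\lambda=\beta$. If $I$ is the largest value of $\sigma$ on the support of $c'-c$, the left side is at least $U^I-\|c'-c\|_1U^{I-1}>2U^{I-1}$. Hence $I\le\bar s$.

By (14), applied to both orders, every arc $g$ in the support has the following property: $\alpha(g)$ is a prefix of $\alpha(v')$, and $\beta(g)$ is a prefix of $\beta(v)$. The level $j$ of the head of $g$ therefore satisfies $\operatorname{level}(v)<j\le\operatorname{level}(v')$. Since $j$ determines both prefixes, Step 1 shows that the support contains at most one arc for each $j$.

If $v\neq v'$, the boundary identity shows that the support contains a simple undirected path from $v$ to $v'$. This path crosses between two consecutive levels at most once and never goes below $v$. It is therefore directed, and it projects to a directed path in $Q$. □

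### 5.3 Exact stationarity with one evaluation

**Theorem 3** *For every $n\ge500$ there is a polyhedral cone $X\subset\mathbb R^n$ with nonempty interior and the following property. For every $(1,\Lambda)$-reformulation on $X$ with $\Lambda\le n/500$, there is a 1-Lipschitz objective $f$ with positive slope such that $0\in\partial F_f(0)$. In particular, the origin is Clarke stationary for $F_f$ but not for (1).*

*Proof* *Step 1: the cone.* Put $m=n-11$, and let $Q$ be the graph of Lemma 5, with levels $0,\dots,\ell$. Apply Lemma 6 with $\zeta$ so small that $N\zeta(80+m)<m/6$, and translate $\phi$ so that $\phi\ge0$. Then $\phi(x)\le\phi(z)$ implies $\chi(x)\le\chi(z)$ in $\mathbb Z^N$.

Let $R=38(n+1)$ and $\Gamma=1000(R+\ell)$. Define $X$ as the set of $(u,\tau,t)\in\mathbb R^m\times\mathbb R\times\mathbb R^{10}$ such that

$$\langle a_i,u\rangle\le\frac{\chi_i(z)}\Gamma\,\tau+\sum_{l=1}^{10}\Gamma^{-2\phi_l(z)-1}t_l\qquad\forall i\le N,\ z\in V. \tag{15}$$

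Taking $u=0$ and all $t_l$ large gives a point $z^*\in\operatorname{int}X$ with $\tau$-coordinate $2\Gamma$. For $x\in V$ let

$$y_x=\big(0,\ \Gamma,\ (\Gamma^{2\phi_l(x)})_{l\le10}\big).$$

These points have three properties.

(P1) If $\phi(x)\le\phi(z)$, then $y_z-y_x\in X$, and its $u$- and $\tau$-coordinates vanish. This is immediate from (15).

(P2) $d_X(y_x)\le38$. Indeed, at $y_x$ the right side of (15) is at least $\chi_i(z)\ge\chi_i(x)$ if $\phi(x)\le\phi(z)$, and at least $\Gamma-19\ge\chi_i(x)$ otherwise. So $y_x+(u,0,0)\in X$ for every $u$ in the nonempty set $K_{\chi(x)}\subseteq38\,\mathbb B$.

(P3) If $(u,\tau,t)\in X$ is within distance $R$ of $y_x$, then $u\in K_{\chi(x)+\mathbf 1}$, and hence $\|u\|\le40$. Indeed, (15) with $z=x$ gives $\langle a_i,u\rangle\le\chi_i(x)+(29R+10)/\Gamma$.

*Step 2: the form of the reformulation.* With one evaluation, the evaluated point $\hat r(y)\in X$ does not depend on $f$. Thus $F_f(y)=\Phi(y,f(\hat r(y)))$ for some function $\Phi$. We claim that

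$$|\Phi(y,c)-c|\le\Lambda d_X(y)\quad\forall c\in\mathbb R,\qquad\|\hat r(y)-y\|\le(\Lambda+1)d_X(y). \tag{16}$$

Both bounds come from $|F_f(y)-f(\pi(y))|\le\Lambda d_X(y)$. For the first, take $f\equiv c$. For the second, take the two objectives $\pm\|\cdot-\hat r(y)\|$. They produce the same value $\Phi(y,0)$, so $\|\pi(y)-\hat r(y)\|\le\Lambda d_X(y)$.

*Step 3: a long chain at every scale.* Fix $s>0$. Put $r_x=\hat r(sy_x)/s\in X$, and let $u_x$ be its $u$-part. By (P2) and (16), $\|r_x-y_x\|\le R$, so (P3) applies to $r_x$.

Call $(x,z)\in V^2$ a *link* if $\phi(x)\le\phi(z)$ and $\chi(x)\to\chi(z)$ is an arc. Its *length* is $\|u_z-u_x\|\le80$. A chain of links has at most $\ell$ members. Let $\psi(z)$ be the largest total length of a chain ending at $z$, the empty chain included.

Suppose that $\psi\le m/3$ on $V$. The quantity $\|u_z-u_x\|-\psi(z)+\psi(x)$ is nonpositive on links and at most $80+m$ on all pairs. Average $u_x$ and $\psi(x)$ over each fiber of $\chi$. By Lemma 6(b) and (P3), these averages satisfy the hypotheses of Lemma 5 with $H=m/3$ and error $\zeta(80+m)$. That lemma gives $m/3>m/2-m/6$, which is false. Hence some chain $x_0,\dots,x_J$ has total length greater than $m/3$.

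*Step 4: a link along which the value rises.* The two ends of a link have distinct images under $\phi$, by Lemma 6(a). Let $e_j$ be the unit vector in the direction of $y_{x_{j+1}}-y_{x_j}$. Put

$$D=R+\max_{x\in V}\|y_x\|,\qquad\epsilon=\frac1{4n\ell D},$$

and note that these numbers do not depend on $s$. Define $c_0=2$ and

$$c_{j+1}=c_j+\tfrac12\|u_{x_{j+1}}-u_{x_j}\|-\epsilon\langle e_j,r_{x_{j+1}}-r_{x_j}\rangle .$$

The absolute values of the terms containing $\epsilon$ sum to at most 1. Thus $1\le c_j\le40\ell+3$ and $c_J-c_0\ge m/6-1$. By (16) and (P2),

$$\Phi(sy_{x_J},sc_J)-\Phi(sy_{x_0},sc_0)\ge s\,(m/6-1-76\Lambda)\ge s,$$

where we used $n\ge500$ and $\Lambda\le n/500$. Consequently there are a link $(x,z)$, with unit direction $e$, and numbers $c,c'\in[1,40\ell+3]$ such that

$$\begin{gathered}
c'+\epsilon\langle e,r_z\rangle=c+\epsilon\langle e,r_x\rangle+\tfrac12\|u_z-u_x\|,\\
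\Phi(sy_z,sc')-\Phi(sy_x,sc)\ge s/\ell .
\end{gathered}\tag{17}$$

*Step 5: one objective for infinitely many scales.* There are finitely many links. Hence the same link $(x,z)$ satisfies (17) for all $s$ in an infinite subset $\mathcal S$ of $\{100^{-j}:j\ge1\}$. The direction $e$ is now fixed and lies in $X$ by (P1), while $r_x,r_z,c,c'$ may depend on $s$. Let $P$ be the projection onto $e^\perp$. By (P1), it preserves the coordinates $u$ and $\tau$.

For each $s\in\mathcal S$ consider the three functions $y\mapsto sb-\tfrac12\|P(y-s\xi)\|$, where $(\xi,b)$ is one of

$$\big(r_x,\ c+\epsilon\langle e,r_x\rangle\big),\qquad\big(r_z,\ c'+\epsilon\langle e,r_z\rangle\big),\qquad(z^*,1).$$

In each case $0<b\le40\ell+4$. The first two functions can be positive only where $|\tau/s-\Gamma|<\Gamma/4$, and the third only where $|\tau/s-2\Gamma|<\Gamma/4$. These slabs are pairwise disjoint as $s$ ranges over $\mathcal S$.

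Let $g$ be the supremum of $0$ and all these functions. It is finite, $\tfrac12$-Lipschitz and constant along $e$. The restriction to $X$ of

$$f=g-\epsilon\langle e,\cdot\rangle$$

is therefore 1-Lipschitz and has slope $\epsilon$.

By (17), the first two values of $b$ differ by at most $\tfrac12\|P(r_z-r_x)\|$. It follows that $f(sr_x)=sc$ and $f(sr_z)=sc'$. Hence, for every $s\in\mathcal S$,

$$F_f(sy_z)-F_f(sy_x)\ge s/\ell\ge2\epsilon\Lambda\,\|sy_z-sy_x\| .$$

This is condition (ii) of Lemma 4 with $\mu=1/2$. Near the interior point $sz^*$ we have $F_f=f$, and $g$ equals the third function, so condition (i) holds there.

The points $sz^*$, $sy_x$ and $sy_z$ tend to the origin as $s\to0$ in $\mathcal S$. Lemma 4 gives $0\in\partial_\delta F_f(0)$ for every $\delta>0$, that is, $0\in\partial F_f(0)$. □

*Remark 3* The objectives in Theorems 2 and 3 can be made bounded below. In both proofs, the false stationary point is certified by values of $f$ on a bounded set. Replacing $f$ by $\max\{f,-M\}$, with $M$ large, keeps the certificate and preserves the slope on any prescribed ball.

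## 6 Conclusion

Given a Lipschitz constant of the objective, convex constraints with nonempty interior can be removed with one feasible evaluation per value, without changing the minimizers and without creating Clarke-stationary points. Among deterministic one-evaluation extensions with no false Clarke-stationary points, the best worst-case growth of the Lipschitz constant lies between $n/500$ and $2n$. At an accuracy such as $n^{-5}L$ it is $\sqrt n$ up to logarithms, even when polynomially many evaluations are allowed. In particular, Theorem 3 shows that for large $n$ no dimension-independent weight on the distance term makes (2) preserve Clarke stationarity on all polyhedra.

The lower bounds concern the Lipschitz constant of functions that agree with $f$ on $X$. They are not lower bounds on the running time of a particular solver, and they do not cover changes of variables. Three questions remain open: whether the logarithmic gap at finite accuracy can be closed, whether the linear bound of Theorem 3 persists for several evaluations, and whether the integrals in (6) can be replaced by a finite formula with the same guarantees.
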